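# Self-Tuning of the Fast Gradient Sign Method and New Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Generalized Linear Model (GLM), training with the Fast Gradient Sign Method (FGSM) acts like a LASSO penalty multiplied by the mean absolute noise. This paper asks for which response families that scaling is exact, so that one attack budget suppresses irrelevant inputs equally at every baseline mean. I call such families *self-tuning*. They are the natural exponential families whose mean absolute deviation is proportional to their standard deviation. The normal and gamma families qualify by invariance. I prove that among steep families with uniformly small skewness there is exactly one other kind, a new one-parameter collection of log-concave families on the real line. Without the skewness bound there are uncountably many more, which are log-periodic deformations of gamma families. The same construction shows that the mean absolute deviation as a function of the mean, unlike the variance function, does not determine a natural exponential family.

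## 1 Introduction

FGSM (Goodfellow et al., 2015) trains a model on inputs that have been moved a distance $\lambda_n$ along the sign of the loss gradient. Consider a GLM with log-likelihood $l(y,\theta)=y\theta-b(\theta)$, intercept $\alpha$ and slopes $\beta\in\mathbb R^p$. The resulting objective is

$$
Q_n(\alpha,\beta)=\sum_{i=1}^n l\big(y_i,\ \alpha+\mathbf x_i^T\beta-\operatorname{sign}(e_i)\lambda_n\|\beta\|_1\big),\qquad e_i=y_i-b'(\alpha+\mathbf x_i^T\beta).\tag{1}
$$

Zuo (2018) showed that, when $\sqrt n\lambda_n\to\lambda_0$, the local limit of the FGSM objective contains a LASSO penalty with multiplier $\lambda_0E|\epsilon|$, where $\epsilon$ is the noise. That paper regards this automatic scaling as an advantage over penalized likelihood. The same multiplier appears in Xie and Huo (2024). For linear regression, Ribeiro et al. (2023) show that the budget can be chosen without knowing the noise variance.

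The penalty, however, competes with a score whose size is the standard deviation of $\epsilon$. In a GLM both measures of noise change with the mean, and the scaling is exact only if their ratio stays fixed. This is the ratio in the normality test of Geary (1935). In this paper, I ask which exponential families keep it constant.

Related characterizations end in short lists of classical families. Morris (1982) found the six types with quadratic variance. Bar-Lev et al. (2002) characterized the normal, gamma and inverse Gaussian families by the agreement of two tests, and Bar-Lev and Hoessly (2026) treat further pairs of tests. The closest results are those of Letac et al. (2018) and Piccioni et al. (2020). They prescribe one quantile as a function of the natural parameter, reduce the problem to a linear convolution equation, and obtain only the normal or the gamma family. Here the center and the scale both depend on the unknown family, so the equation is nonlinear, and it turns out to have non-classical solutions. I am not aware of earlier work on this equation.

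Section 2 relates the ratio to FGSM (Theorem 1) and classifies the self-tuning families with small skewness (Theorem 2). Section 3 examines the classical models and constructs the log-periodic families (Theorem 3). Section 4 discusses what remains open.

## 2 Self-Tuning FGSM Estimation

### 2.1 Model Set-up

Let $\mu$ be a positive measure on $\mathbb R$ that is not concentrated at one point, and let $b(\theta)=\log\int e^{\theta y}\mu(dy)$. Suppose that the interior $\Theta$ of $\{b<\infty\}$ is not empty. The *family* generated by $\mu$ consists of the laws $P_\theta(dy)=e^{\theta y-b(\theta)}\mu(dy)$, $\theta\in\Theta$. Write

$$
m=b',\qquad \sigma^2=b'',\qquad D(\theta)=E_\theta|Y-m(\theta)|,\qquad \rho=D/\sigma .
$$

The skewness of $P_\theta$ is $b'''/\sigma^3$. The family is *steep* if $|b'|\to\infty$ at each finite endpoint of $\Theta$. Equivalently, $m(\Theta)$ is the interior of the convex hull of the support. It is *regular* if $\{b<\infty\}$ is open, and regular families are steep (Barndorff-Nielsen, 1978). Two families are *equivalent* if an invertible affine map of $y$ carries one to the other. Such a map preserves $\rho$.

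The normal family has $\rho\equiv\rho_\infty=\sqrt{2/\pi}$. The gamma family with shape $k$ has

$$
\rho\equiv\rho_k=\frac{2k^{k-1/2}e^{-k}}{\Gamma(k)}=\rho_\infty\Big(1-\frac1{12k}+\frac1{288k^2}+O(k^{-3})\Big)\quad(k\to\infty).\tag{2}
$$

Let $M_j(\theta)=E_\theta[(Y-m)^j1\{Y>m\}]$, so that $D=2M_1$. Differentiating the integrand in $\theta$ and using Fubini's theorem gives

$$
M_j'=M_{j+1}-j\sigma^2M_{j-1}\quad(j\ge1),\qquad M_0'=M_1-\sigma^2f_\theta(m(\theta)),\tag{3}
$$

where $f_\theta$ is the density of $P_\theta$. For arbitrary $\mu$, these identities hold in the sense of distributions. The term $\sigma^2f_\theta(m)\,d\theta$ then stands for $e^{\theta m-b}$ times the pullback of $\mu|_{m(\Theta)}$ under $m$.

### 2.2 Asymptotic Theory

The first theorem is a null-model version of the limits in Zuo (2018) and Xie and Huo (2024). I include a proof because the intercept in (1) is not perturbed.

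**Theorem 1.** (Null Limit) *Let $(\mathbf x_i,y_i)$ be i.i.d., with $y_i\sim P_\theta$ independent of $\mathbf x_i$. Suppose that $\mathbf x_i$ is bounded, with mean zero and identity covariance, and that $\sqrt n\lambda_n\to\lambda_0>0$. Let $(\hat\alpha_n,\hat\beta_n)$ maximize $Q_n$, up to $o_p(1)$, over $\|(\alpha-\theta,\beta)\|_2\le n^{-2/5}$. Then*

$$
\sqrt n\,\sigma(\theta)\hat\beta_n\overset d\to\Big(\operatorname{sign}(Z_j)\big(|Z_j|-\lambda_0\rho(\theta)\big)_+\Big)_{j\le p},\qquad Z\sim N(0,I_p).
$$

*Proof.* Let $\epsilon_i=y_i-m(\theta)$ and $\delta=\lambda_n\|\beta\|_1=O(n^{-9/10})$. The attack changes the $i$-th log-likelihood by $-\delta|e_i|+O(\delta^2)$, and $|e_i|=|\epsilon_i|+O(n^{-2/5})$. The cubic remainder of the full log-likelihood is $O(n^{-1/5})$. Put $(v,\mathbf u)=\sqrt n(\alpha-\theta,\beta)$ and $(W_{n0},W_n)=n^{-1/2}\sum_i\epsilon_i(1,\mathbf x_i)$. Sample moments are within $O_p(n^{-1/2})$ of their expectations. Hence, uniformly on the neighborhood,

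$$
Q_n(\alpha,\beta)-Q_n(\theta,0)=W_{n0}v+W_n^T\mathbf u-\tfrac12\sigma^2(v^2+\|\mathbf u\|_2^2)-\sqrt n\lambda_nD\|\mathbf u\|_1+o_p(1).
$$

The main term is strongly concave. Its maximizer is $O_p(1)$ and has $u_j=\sigma^{-2}\operatorname{sign}(W_{nj})(|W_{nj}|-\sqrt n\lambda_nD)_+$. The rescaled estimator is therefore within $o_p(1)$ of this maximizer. Finally, $W_n\overset d\to N(0,\sigma^2I_p)$. ∎

Each limiting coordinate vanishes with probability $P\{|Z_1|\le\lambda_0\rho(\theta)\}$. So the limit is free of the unknown baseline $\theta$ if and only if $\rho$ is constant on $\Theta$. In that case I call the family **self-tuning**.

### 2.3 Classification Theory

**Theorem 2.** (Classification) *There are constants $r_0,\delta_0>0$ and regular families $\mathcal T_r$, $0<r<r_0$, with the following properties.*

1. *$\mathcal T_r$ is self-tuning, with $\rho=\rho_\infty(1-r/12)$. It is generated by an even, positive, strictly log-concave density on $\mathbb R$. Its parameter set $\Theta$ is bounded, and its skewness is $O(\sqrt r)$ uniformly in $\theta$.*
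2. *Every steep self-tuning family with $|b'''|\le\delta_0\sigma^3$ on $\Theta$ is equivalent to the normal family, to a gamma family, or to exactly one $\mathcal T_r$.*

Part 2 does not assume that $\mu$ has a density. Within its class, each ratio slightly below $\sqrt{2/\pi}$ is attained by exactly two families up to equivalence. The ratio $\sqrt{2/\pi}$ is attained only by the normal family, and no larger ratio occurs.

*Proof.* I encode a family by a function $\kappa$ that plays the role of half its skewness. Steps 1–4 show that self-tuning is a perturbation of the equation $\kappa'+\kappa^2=r$. Steps 5 and 6 find all small solutions. Step 7 shows that every family in part 2 can be encoded in this way.

Below, $C_b$ is the space of bounded continuous functions on $\mathbb R$, with supremum norm $\|\cdot\|$, and $C_b^1=\{\kappa:\kappa,\kappa'\in C_b\}$. The constant $C$ may change from line to line.

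**Step 1: Coordinates.** For $\kappa\in C_b$, define

$$
h(s)=\int_0^s\kappa,\qquad y(s)=\int_0^se^h,\qquad \vartheta(s)=\int_0^se^{-h},\qquad \psi(s)=\int_0^s\!\!\int_0^ze^{h(z)-h(t)}\,dt\,dz .
$$

Define $\phi$ on the interval $y(\mathbb R)$ by $\phi(y(s))=\psi(s)$, and let $\mathcal F_\kappa$ be generated by $e^{-\phi(y)}dy$ on that interval. At $y(s)$,

$$
\phi'=\vartheta,\qquad\phi''=e^{-2h},\qquad\phi'''=-2\kappa e^{-3h},\qquad\phi^{(4)}=(6\kappa^2-2\kappa')e^{-4h},\tag{4}
$$

where the last formula requires $\kappa\in C_b^1$.

Conversely, suppose that $\phi$ is $C^3$ on an open interval, that $\phi''>0$, and that $s=\int\sqrt{\phi''}\,dy$ ranges over $\mathbb R$. Suppose also that $\kappa=-\phi'''/(2\phi''^{3/2})$ is bounded. Then $e^{-\phi}$ generates a family equivalent to $\mathcal F_\kappa$. Indeed, after normalizing to $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$, the definitions above recover $\phi$.

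The family $\mathcal F_\kappa$ is regular, with $\Theta=\vartheta(\mathbb R)$. For $\theta\in\vartheta(\mathbb R)$, the strictly concave function $\theta y-\phi(y)$ has an interior maximum, so its exponential is integrable. If $\theta\ge\vartheta(\infty)$, the inequality $y(s)\vartheta(s)\ge s^2$ gives $y(\infty)=\infty$. Since $\theta y-\phi(y)$ is then increasing, the integral diverges. The left end is similar.

Three further facts follow from the definitions.

- Write $\kappa_s=\kappa(s+\cdot)$. The map $Y\mapsto e^{-h(s)}(Y-y(s))$ carries $\mathcal F_\kappa$ to $\mathcal F_{\kappa_s}$. It sends the member with mean $y(s)$ to the member with mean zero.
- The map $Y\mapsto-Y$ replaces $\kappa(s)$ by $-\kappa(-s)$.
- $\mathcal F_0$ is normal. A constant $c\ne0$ gives the density $(1+cy)^{1/c^2}e^{-y/c}$, whose family is equivalent to the gamma family with shape $1+c^{-2}$.

**Step 2: Smooth dependence on $\kappa$.** Put $\|v\|_*=\sup_t|v(t)|/(1+|t|)$. Call a real function $F$ on a ball about $0$ in $C_b$ *tame* if it is $C^\infty$ and

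$$
|F'(\kappa)[v]|\le C\|v\|_*,\qquad |F''(\kappa)[v,\tilde v]|\le C\|v\|_*\|\tilde v\|_* .
$$

A smooth function of finitely many tame functions is tame on a smaller ball. Only finitely many such reductions of the ball will be needed.

For $\|\kappa\|<1/10$ and $|\theta|<1$, consider

$$
I_j^\pm(\kappa,\theta)=\int_{\pm y>0}y^je^{\theta y-\phi(y)}dy=\int_{\pm s>0}y(s)^je^{\theta y(s)-\psi(s)+h(s)}ds .
$$

For $|s|\ge10$, both $|\vartheta(s)|$ and $|\psi'(s)|$ are at least $\int_0^{10}e^{-t/10}dt>6$. Hence $\psi\ge6|y|-C$ and $\psi\ge6|s|-C$, so that

$$
\psi\ge2|y|+2|s|+\psi/3-C .
$$

Differentiating $y(s)$, $\psi(s)$ or $e^{h(s)}$ in directions $v_1,\dots,v_\nu$ multiplies its absolute value by at most $(1+|s|)^{2\nu}\prod\|v_i\|_*$. Every derivative in $(\kappa,\theta)$ of the last integrand is thus bounded by $Ce^{-|s|}\prod\|v_i\|_*$, with $C$ depending on $j$ and the order. It follows that $I_j^\pm$ is smooth, with derivatives bounded by $C\prod\|v_i\|_*$.

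The parameter $\theta_0(\kappa)$ of the mean-zero member solves $I_1^++I_1^-=0$. The $\theta$-derivative of the left side is positive, so $\theta_0$ is tame by the implicit function theorem. For this member, each $M_j$, each cumulant, the density at zero and the standard deviation $\sigma_0(\kappa)$ are therefore tame. So is the evaluation $\kappa\mapsto\kappa(0)$.

**Step 3: An equivalent equation.** Put $R=12(1-\rho/\rho_\infty)$ and $\partial=\sigma^{-1}d/d\theta$. Both are invariant under increasing affine maps of $y$. If the members of $\mathcal F_\kappa$ are indexed by their means $y(s)$, then $\partial=\sigma_0(\kappa_s)\,d/ds$.

For $\kappa\in C_b^1$ with $\|\kappa\|$ small, let $\mathcal E(\kappa)(s)$ be the value of $(1-\partial^2)^3R$ at the member with mean $y(s)$. The function $G=f_\theta(m(\theta))$ satisfies $G'=\sigma^2(\theta-\phi'(m))G$. By (3), $G$ first appears in the second derivative of $R$.

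Consequently $(1-\partial^2)^3R$ is a polynomial in $\sigma^{\pm1}$, the cumulants, the $M_j$, $G$, $\theta-\phi'(m)$, $\phi''(m)$, $\phi'''(m)$ and $\phi^{(4)}(m)$. It has degree one in the last variable. By (4) and Step 2,

$$
\mathcal E(\kappa)(s)=A(\kappa_s)\kappa'(s)+B(\kappa_s),\tag{5}
$$

with $A$ and $B$ tame and $B(0)=0$. The same argument shows that $\partial^jR$ is bounded for $j\le5$.

Since $\sigma_0$ is close to $1$, the operator $\partial$ is differentiation in a coordinate that ranges over $\mathbb R$. A bounded solution of $(1-\partial^2)f=0$ is therefore zero. Using this three times gives, for each constant $r$,

$$
R\equiv r\iff\mathcal E(\kappa)\equiv r.\tag{6}
$$

**Step 4: Inverting the linear part.** The linear part of (5) is $\mathcal Lv(s)=A(0)v'(s)+B'(0)[v_s]$. I compute it on $v(s)=e^{i\xi s}$, $\xi\ne0$, treating real and imaginary parts separately.

By (4), the first variation of the log-density is $q(y)=2(i\xi)^{-3}e^{i\xi y}$ plus a quadratic polynomial. In the derivative of $I_j^\pm$, the terms due to the variation of $y(s)$ form an exact derivative and integrate to zero. The first variation of $\rho/\rho_\infty$ at mean $s$ is thus

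$$
E\Big[q(s+Z)\Big(\frac{|Z|}{\rho_\infty}-\frac{1+Z^2}2\Big)\Big],\qquad Z\sim N(0,1).
$$

The second factor is orthogonal to all quadratic polynomials. The variation therefore equals $2(i\xi)^{-3}S(\xi)e^{i\xi s}$, where

$$
S(\xi)=\int_0^\infty z\cos(\xi z)e^{-z^2/2}dz-\Big(1-\frac{\xi^2}2\Big)e^{-\xi^2/2}
=-e^{-\xi^2/2}\sum_{n\ge2}\frac{(\xi^2/2)^n}{n!\,(2n-1)}.\tag{7}
$$

For the second equality, write the integral as $1-\xi e^{-\xi^2/2}\int_0^\xi e^{t^2/2}dt$ and expand. At $\kappa=0$ we have $R\equiv0$ and $\partial=d/ds$. Hence

$$
\mathcal Le^{i\xi s}=i\xi\,w(\xi)e^{i\xi s},\qquad w(\xi)=-24(1+\xi^2)^3S(\xi)/\xi^4 .
$$

By (7), $w$ is smooth, even and strictly positive, with $w(0)=1$. Repeated integration by parts shows that $S(\xi)+\xi^{-2}$ and its first two derivatives are $O(\xi^{-4})$ at infinity. So $w-24$ and $1/w-1/24$ belong to the Sobolev space $H^2(\mathbb R)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $w$ and $1/w$ are the Fourier transforms of finite signed measures $K$ and $U$ with finite absolute first moments. Both have total mass one, and $U*K$ is the unit mass at zero.

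The identity $\mathcal Lv=K*v'$ extends from these exponentials to all $v\in C_b^1$. At each $s$, both sides are continuous under bounded, locally uniform convergence of $v$ and $v'$. Letting $\xi\to0$ covers the constants. Every $v\in C_b^1$ is such a limit of trigonometric polynomials: cut off, periodize and take Fejér means.

Put $A_1=A-A(0)$ and $B_2=B-B'(0)$. For a constant $c$, we have $\mathcal Lc=0$. So Step 1 and (2) give

$$
g(c):=B_2(c)=\mathcal E(c)=c^2+O(c^4).
$$

The function $g$ is smooth and even. On a small interval about zero it therefore satisfies

$$
\frac32\le\frac{g'(x)}x\le\frac52,\qquad\frac34\le\frac{g(x)-g(c)}{x^2-c^2}\le\frac54 .\tag{8}
$$

Convolving (5) with $U$ and using (6), we find that $R\equiv r$ if and only if

$$
\kappa'+g(\kappa)+\mathcal H(\kappa)=r,\tag{9}
$$

where

$$
\mathcal H(\kappa)(s)=\int\big[A_1(\kappa_{s-t})\kappa'(s-t)+B_2(\kappa_{s-t})-B_2(\kappa(s))\big]U(dt).
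$$

In the last term, $\kappa(s)$ is regarded as a constant function. The function $\mathcal H(\kappa)$ is continuous, and I claim that

$$
\begin{aligned}
\|\mathcal H(\kappa)\|&\le C\|\kappa\|\|\kappa'\|,\\
\|\mathcal H(\kappa)-\mathcal H(\tilde\kappa)\|&\le C\big(\|\kappa\|\|\kappa'-\tilde\kappa'\|+\|\tilde\kappa'\|\|\kappa-\tilde\kappa\|\big).
\end{aligned}\tag{10}
$$

For the $A_1$ term this holds because $A_1$ is Lipschitz and vanishes at zero. For the other terms, let $v=\kappa_{s-t}-\kappa(s)$. It depends linearly on $\kappa$ and satisfies $\|v\|_*\le(1+|t|)\|\kappa'\|$. Moreover,

$$
B_2(\kappa_{s-t})-B_2(\kappa(s))=\int_0^1B_2'(\kappa(s)+av)[v]\,da .
$$

Now $B_2'(0)=0$, and tameness gives $|(B_2'(f)-B_2'(\tilde f))[v]|\le C\|f-\tilde f\|\|v\|_*$. Integrating against $|U|$ proves (10).

**Step 5: Construction of $\mathcal T_r$.** Let $r=g(c)$ with $c>0$ small, and put

$$
\mathcal K_c=\{\kappa\in C_b^1:\ \kappa(0)=0,\ \|\kappa\|\le2c,\ \|\kappa'\|\le4c^2\}.
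$$

For $f\in C_b$ with $\|f\|\le c^2/4$, let $\kappa^f$ solve the ordinary differential equation

$$
\kappa'=g(c)-g(\kappa)-f,\qquad\kappa(0)=0 .
$$

By (8), the right side is at least $c^2/4$ when $|\kappa|\le c/2$. It is negative when $|\kappa|=2c$, and its absolute value is at most $4c^2$ when $|\kappa|\le2c$. Hence $0\le\kappa^f\le2c$ on $[0,\infty)$, and $\kappa^f\ge c/2$ on $[2/c,\infty)$. The same statements hold for $-\kappa^f(-s)$. In particular, $\kappa^f\in\mathcal K_c$.

On $[0,\infty)$, the difference $\Delta=\kappa^f-\kappa^{\tilde f}$ solves $\Delta'=-a\Delta-(f-\tilde f)$. By (8), $0\le a\le5c$, and $a\ge3c/4$ on $[2/c,\infty)$. Variation of constants, applied on both half-lines, gives

$$
\|\Delta\|\le\frac4c\|f-\tilde f\|,\qquad\|\Delta'\|\le21\|f-\tilde f\|.
$$

By (10), the map $f\mapsto\mathcal H(\kappa^f)$ is bounded by $Cc^3$ and has Lipschitz constant at most $Cc$. For small $c$, it is a contraction of the ball $\|f\|\le c^2/4$. Its fixed point gives a solution of (9) in $\mathcal K_c$. Conversely, any solution in $\mathcal K_c$ gives the fixed point $f=\mathcal H(\kappa)$. So the solution is unique, and I define $\mathcal T_r=\mathcal F_\kappa$.

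Reflection preserves both $\mathcal K_c$ and the property $R\equiv r$. Hence $\kappa$ is odd and $\phi$ is even. Since $h$ grows at least linearly in both directions, $y(\mathbb R)=\mathbb R$ and $\vartheta(\mathbb R)$ is bounded. The skewness is a tame function of $\kappa_s$ that vanishes at zero, so it is $O(c)=O(\sqrt r)$. This proves part 1.

**Step 6: There are no other small solutions.** Let $\kappa\in C_b^1$ solve (9) for some real $r$, with $\|\kappa\|\le\eta$. Constant solutions give the normal and gamma families, so suppose that $L=\|\kappa'\|>0$. For small $\eta$, (10) gives

$$
|\kappa'+g(\kappa)-r|\le L/10 .
$$

A bounded $C^1$ function on $\mathbb R$ approaches its supremum along a sequence on which its derivative tends to zero, and likewise its infimum. Hence $|g(x)-r|\le L/10$ for $x=\sup\kappa$ and for $x=\inf\kappa$.

If $\kappa$ had no zero, $g$ would be monotone on its range. Then $|g(\kappa)-r|\le L/10$ everywhere, which gives the contradiction $L\le L/5$. After a shift we may thus assume $\kappa(0)=0$.

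Since $g(x)$ increases with $|x|$, we have $0\le g(\kappa)\le r+L/10$. Therefore $-L/5\le\kappa'\le r+L/10$, which forces $0<L\le10r/9$. Also $r\le g(\eta)+r/9$. For small $\eta$, it follows that $r=g(c)$ with $c$ in the range of Step 5. Both $L$ and $g(\kappa)$ are at most $10r/9$, so (8) gives $\kappa\in\mathcal K_c$. Thus $\mathcal F_\kappa=\mathcal T_r$.

**Step 7: Small skewness implies small $\kappa$.** In any self-tuning family, $M_1=\rho\sigma/2$ is smooth and all $M_j$, $j\ge1$, are continuous. If all of them are $C^\nu$, then (3) for $j\ge2$ shows that all are $C^{\nu+1}$. So they are smooth. The remaining identities in (3) read

$$
M_0=(M_2-M_1')/\sigma^2,\qquad f_\theta(m(\theta))=(M_1-M_0')/\sigma^2.\tag{11}
$$

Hence $\mu$ has a smooth density on $m(\Theta)$.

Take any sequence of steep self-tuning families with skewness bounds $\delta_n\to0$. Choose any member of each and standardize it, so that $b_n(0)=b_n'(0)=0$ and $b_n''(0)=1$. The skewness bound says that $|(1/\sigma_n)'|\le\delta_n/2$. Thus $2/3\le\sigma_n\le2$ on $\Theta_n\cap[-1/\delta_n,1/\delta_n]$. Steepness then forces

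$$
[-1/\delta_n,1/\delta_n]\subset\Theta_n.\tag{12}
$$

It also follows that $b_n(\theta)\to\theta^2/2$ locally uniformly. The standardized laws therefore converge weakly to $N(0,1)$, together with all their exponential moments. Consequently $b_n$ converges with all derivatives, the constants $\rho$ converge to $\rho_\infty$, and each $M_j$, $j\ge1$, converges locally uniformly.

Now $M_1=\rho\sigma/2$ converges with all derivatives. By (3) and (11), so do all $M_j$ and $f_\theta(m(\theta))$. The standardized densities thus converge near zero, with all derivatives, to the normal density.

The members were arbitrary. So, given $\eta$, there is $\delta_0$ such that every family in part 2 has a positive density $e^{-\phi}$ on $m(\Theta)$ satisfying

$$
\tfrac12\le\sigma^2\phi''(m)\le2,\qquad|\kappa|\le\eta,\qquad|d\kappa/ds|\le1 .
$$

Here $\kappa=-\phi'''/(2\phi''^{3/2})$ and $ds=\sqrt{\phi''}\,dy$ are unchanged by standardization.

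For small $\delta_0$, weak convergence also excludes members with an atom of mass above $1/2$. An atom of $\mu$ at an endpoint of its convex support would produce such members. By steepness, $\mu$ is therefore carried by $m(\Theta)$.

By (12), from every member one can move a length $\int\sigma\,d\theta\ge2/(3\delta_0)$ in either direction within $\Theta$. Since $ds$ is comparable to $\sigma\,d\theta$, the coordinate $s$ ranges over $\mathbb R$. Steps 1 and 6 now apply. Different values of $r$ give different ratios, which completes part 2. ∎

### 2.4 Comparison with Penalized Likelihood Estimation

Replace (1) by the log-likelihood minus $n\lambda_n\|\beta\|_1$. As in Knight and Fu (2000), Theorem 1 then holds with the threshold $\lambda_0/\sigma(\theta)$ in place of $\lambda_0\rho(\theta)$. This threshold is constant only when $b$ is quadratic, and even then it depends on the noise variance. The square-root and scaled LASSO (Belloni et al., 2011; Sun and Zhang, 2012) remove that dependence by estimating the standard deviation.

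FGSM implicitly estimates the mean absolute deviation instead. By Theorem 2, this calibrates it exactly in more families than the normal and gamma. The reason in the new families is not invariance. In $\mathcal T_r$ no two members are related by a non-trivial increasing affine map, since $\kappa$ vanishes only once.

## 3 Examples

### 3.1 Classical Regression Models

Linear and gamma regression are self-tuning. If $b$ is finite on all of $\mathbb R$, as in Zuo (2018), then linear regression is the only self-tuning model that satisfies the skewness bound of Theorem 2.

Logistic regression has $\rho=2\sqrt{m(1-m)}$. Take $\lambda_0=1.96/\rho_\infty$, so that in linear regression a limiting null coefficient is non-zero with probability $0.05$. In logistic regression with $m=0.01$, the same probability exceeds $0.6$. Poisson and negative binomial regression are not self-tuning either, because (11) excludes atoms in $m(\Theta)$.

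The classical model that most resembles $\mathcal T_r$ is the generalized hyperbolic secant family, $b(\theta)=-k\log\cos\theta$. It is the only family in the list of Morris (1982) with bounded $\Theta$. As $\theta\to\pi/2$, the moment generating function of $(\pi/2-\theta)Y$ tends to $(1-t)^{-k}$, so $\rho(\theta)\to\rho_k$. At $\theta=0$, expanding the characteristic function gives

$$
\rho(0)=\frac2\pi\int_0^\infty\frac{1-\cosh^{-k}(t/\sqrt k)}{t^2}\,dt=\rho_\infty\Big(1-\frac1{12k}+\frac7{480k^2}+O(k^{-3})\Big).
$$

By (2), the two values differ by $\rho_\infty/(90k^2)+O(k^{-3})$, so this family is not self-tuning for large $k$. The supremum of its skewness is $2/\sqrt k$. Hence, for small $r$, the family $\mathcal T_r$ does not have a quadratic variance function.

### 3.2 Log-Periodic Regression Models

Consider generating measures

$$
\mu(dy)=y^{k-1}\{1+u(\xi\log y)\}\,dy,\qquad y>0,\tag{13}
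$$

where $k,\xi>0$ and $u$ is continuous and $2\pi$-periodic, with mean zero and $|u|<1$. These families are regular, with $\Theta=(-\infty,0)$ and mean domain $(0,\infty)$. They are gamma families only when $u=0$.

**Theorem 3.** (Log-Periodic Families) *Fix $k_*>0$. For each of the following properties, there are uncountably many pairwise inequivalent families (13), with $k<k_*$ and $u\ne0$, that have it.*

1. *The family is self-tuning.*
2. *The ratio $D/m$ is constant. The family then has the same mean domain, and the same mean absolute deviation at every mean, as a gamma family.*

*Proof.* I treat the two parts together, as a bifurcation from $u=0$ with parameters $(k,\xi)$.

**Step 1: The equation.** Let $H^j$ now denote the Sobolev space of real $2\pi$-periodic functions, and let $(k,\xi)$ range over a compact subset of $(0,\infty)^2$. After division by its mean, the member with mean $e^{x/\xi}$ has density proportional to

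$$
y^{k-1}\{1+u(x+\xi\log y)\}e^{-(k+\tau(x))y},
$$

where $\tau(x)$ makes the mean equal to one. For general small $\tau$, let $J_0,J_1,J_2,J_*$ be the integrals of this expression against $1$, $y$, $y^2$ and $(1-y)_+$. These are functions of $x$.

Expanding $e^{-\tau y}$ writes each $J$ as $\sum_n(-\tau)^nT_n(1+u)/n!$, where $T_n$ is a Fourier multiplier. At frequency $\nu$, put $a=k+n+i\nu\xi$. The symbol is $k^{-a-j}\Gamma(a+j)$ for $J_j$. For $J_*$ it is

$$
\int_0^1(1-y)y^{a-1}e^{-ky}dy=\sum_{j\ge0}\frac{(-k)^j}{j!\,(a+j)(a+j+1)}.\tag{14}
$$

The inequality $|\Gamma(z)|\le\Gamma(\operatorname{Re}z+3)/|\operatorname{Im}z|^3$ bounds the first kind of symbol by $C^{n+1}n!(1+|\nu|)^{-3}$. The symbol (14) is bounded by $C(1+|\nu|)^{-2}$. For fixed $n$, its product with $\nu^2$ tends to $-e^{-k}/\xi^2$ uniformly in $(k,\xi)$. So $T_n:H^1\to H^3$ has norm at most $C^{n+1}n!$ and is norm-continuous in $(k,\xi)$.

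Since $H^3$ is a Banach algebra, each $J$ is analytic from a neighborhood of $(u,\tau)=(0,0)$ in $H^1\times H^3$ into $H^3$. It depends continuously on $(k,\xi)$, as do its derivatives. At the origin, the $\tau$-derivative of $J_1-J_0$ is multiplication by the constant $J_1-J_2\ne0$. The implicit function theorem therefore solves $J_1=J_0$ for $\tau$. Then

$$
D/m=2J_*/J_0,\qquad\sigma^2/m^2=J_2/J_0-1 .
$$

Let $\Psi(u;k,\xi)\in H^3$ be $\log(D/\sigma)$ in part 1 and $\log(D/m)$ in part 2, with its average over $x$ subtracted. Then $\Psi(0;k,\xi)=0$, and we seek zeros with $u\ne0$.

**Step 2: The linearization.** Let $Y$ be gamma distributed with shape $k$ and mean one. Put $a_k=E(1-Y)_+$, $q_k=P(Y<1)$ and $\omega=EY^z=k^{-z}\Gamma(k+z)/\Gamma(k)$. Multiply the density by $1+\varepsilon y^z$ and renormalize. The first variations of $m$, $\log\sigma$ and $D/2$ are

$$
\frac{\omega z}k,\qquad\frac{\omega z(z+1)}{2k},\qquad E[(1-Y)_+Y^z]-a_k\omega+\frac{q_k\omega z}k .
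$$

The variation of $\tau$ contributes nothing, since $D/\sigma$ and $D/m$ are constant along the gamma family. Thus $\Psi'(0)$ is the Fourier multiplier $\chi(i\nu\xi)$, where

$$
\chi(z)=\frac{k^kT(z)}{a_k\Gamma(k)}\{1-\Lambda(z)\},\qquad\Lambda(z)=\frac{k^{-k-z}\Gamma(k+z)\Pi(z)}{T(z)} .
$$

Here $T(z)$ is (14) at $a=k+z$, and

$$
\Pi(z)=a_k-\frac{q_kz}k+\begin{cases}a_kz(z+1)/(2k)&\text{in part 1},\\ a_kz/k&\text{in part 2}.\end{cases}
$$

As $k\to0$, we have $a_k\to1$, $q_k\to1$ and $q_k-a_k=E[Y1\{Y<1\}]\sim k$. By (14), $T(z)=(1+O(k))/(z(z+1))$ uniformly for $z=it$, $t\ge1$.

**Step 3: Choice of parameters.** I construct a set $\mathcal B$ of parameters, homeomorphic to a closed rectangle and with $k$ arbitrarily small, that has two properties.

- **(a)** $|\Lambda(i\nu\xi)|\le4/5$ on $\mathcal B$ for all $\nu\ge2$.
- **(b)** A continuous branch of $\log\Lambda(i\xi)$ on $\mathcal B$ has imaginary part in $(-2,2)$. Its real part has strictly opposite signs on one pair of opposite sides, and its imaginary part has strictly opposite signs on the other pair.

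Write $L=\log(1/k)$. In part 1, Stirling's formula gives, as $k\to0$ and $t\to\infty$,

$$
\Lambda(it)=(1+o(1))\,t^ke^{X_1(t)+iX_2(t)},
$$

where

$$
X_1(t)=L-\frac{\pi t}2+\frac72\log t+\frac12\log\frac\pi2,\qquad X_2(t)=tL+t\log t-t-\frac\pi4 .
$$

Fix $X_1(\xi)\in[-1,1]$ and solve for $L$. Then $X_2(\xi)$ increases strictly to infinity for large $\xi$. For a large integer $N$, define $\mathcal B$ within this range of $\xi$ by $|X_1(\xi)|\le1$ and $|X_2(\xi)-2\pi N|\le1$. As $N\to\infty$, we have $k\to0$, $\xi\to\infty$ and $\xi^k\to1$ uniformly on $\mathcal B$. This gives (b). It also gives $|\Lambda(i\nu\xi)|\le C\nu^4e^{-\pi(\nu-1)\xi/2}$, which proves (a).

In part 2, $\Lambda(it)-e^{itL}\Lambda_0(t)\to0$ uniformly in $t\ge1$ as $k\to0$, where

$$
\Lambda_0(t)=(1-it)\Gamma(2+it),\qquad|\Lambda_0(t)|^2=\frac{\pi t(1+t^2)^2}{\sinh\pi t}.
$$

Uniformity for large $t$ follows from Stirling's formula. At $t=1$ the squared modulus is $4\pi/\sinh\pi>1$. At $t=2$ it is $50\pi/\sinh2\pi<0.6$. It decreases on $[2,\infty)$, since its logarithmic derivative is at most $5/t-\pi$. Choose a continuous argument of $\Lambda_0$, and define $\mathcal B$ by

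$$
1\le\xi\le2,\qquad|\xi L+\arg\Lambda_0(\xi)-2\pi N|\le1 .
$$

For large $N$, both (a) and (b) hold.

**Step 4: Solving the equation.** Fix such a set $\mathcal B$. By (a), $|\chi(i\nu\xi)|\ge C^{-1}\nu^{-2}$ for $|\nu|\ge2$. So $\Psi'(0)$ is an isomorphism between the subspaces of $H^1$ and $H^3$ spanned by these frequencies, uniformly on $\mathcal B$.

For small $\varepsilon>0$, the implicit function theorem gives $v=O(\varepsilon^2)$ in the first subspace, continuous in $(k,\xi)$, such that $\Psi(\varepsilon\cos x+v;k,\xi)$ contains only the frequencies $\pm1$. Its coefficient of $e^{ix}$ is

$$
\tfrac12\varepsilon\chi(i\xi)+O(\varepsilon^2).\tag{15}
$$

By (b), $\log\Lambda(i\xi)$ has winding number $\pm1$ on the boundary of $\mathcal B$. The function $\chi(i\xi)$ is this logarithm times a continuous, nowhere vanishing function on $\mathcal B$, so it has the same winding number. For small $\varepsilon$, so does (15), which must therefore vanish somewhere in $\mathcal B$. At that point $\Psi=0$, with $u=\varepsilon\cos x+v\ne0$.

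An equivalence between two families (13) must be a positive rescaling of $y$. Comparing the growth of the generating densities shows that it preserves $k$ and only translates the function $t\mapsto u(\xi t)$. The largest modulus of a Fourier coefficient is thus an invariant. It equals $\varepsilon/2$, so different small values of $\varepsilon$ give inequivalent families.

Finally, in part 2 the constant $D/m$ lies in $(0,2)$, because $Y>0$. The gamma value $2k^ke^{-k}/\Gamma(k+1)$ takes every value in that interval as the shape ranges over $(0,\infty)$. ∎

Part 1 shows that the skewness bound in Theorem 2 cannot be dropped. Part 2 contrasts with the classical fact that the variance, as a function of the mean, determines the family (Morris, 1982). For the classical families the mean absolute deviation also has simple closed forms (Diaconis and Zabell, 1991). Yet it does not always determine the family, even among regular families with positive continuous densities.

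## 4 Conclusions and Discussion

FGSM scales its penalty by the mean absolute noise. Under the null model, this scaling is exact precisely when Geary's ratio is constant along the response family. I have found all such steep families with uniformly small skewness: the normal family, gamma families and the families $\mathcal T_r$. They correspond to the bounded solutions of $\kappa'+\kappa^2=c^2$, which are the constants $\pm c$ and the translates of $c\tanh(cs)$. Near gamma families of small shape, a second mechanism produces uncountably many more.

The analytic tools come from bifurcation theory. Reducing a non-local equation to an ordinary differential equation is in the spirit of Faye and Scheel (2018), although their theorems are not used here. The last step of Theorem 3 is a Lyapunov–Schmidt reduction of Hopf type (see Kielhöfer, 2012). Recovering a density by differentiating in the natural parameter, as in (11), follows Letac et al. (2018) and Piccioni et al. (2020).

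The constants $r_0$ and $\delta_0$ are not explicit, and I have not classified the self-tuning families with large skewness. In particular, I do not know whether $\mathcal T_r$ continues to every ratio in $(0,\sqrt{2/\pi})$, or whether a steep self-tuning family can have a ratio above $\sqrt{2/\pi}$.
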